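# Large steps make the mean-shift algorithm consistent with almost no smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean-shift algorithm estimates the gradient lines of a density on $\mathbb R^d$ by gradient ascent on a kernel estimate. Existing guarantees require a consistent estimate of the gradient, which forces the bandwidth $h$ to satisfy $nh^{d+2}\to\infty$. We show that this is unnecessary when the step size $a$ is large enough. For $d\ge4$, the iteration of Fukunaga and Hostetler (1975), suitably tuned and stopped, recovers the whole gradient line almost surely as soon as $nh^d\ge n^{\epsilon}$ for some $\epsilon>0$. The exponent $d$ is optimal. For general compactly supported kernels and every $d\ge2$ we obtain the exponent $d+4/(d+2)$. In both cases the error has order $\sqrt{a/(nh^{d+2})}$, up to a logarithmic factor, and we identify its Gaussian limit.

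**Keywords:** mean-shift, gradient lines, bandwidth, step size, self-interacting walks.

## 1. Introduction

In the approach to clustering of Fukunaga and Hostetler (1975), a point $x_0\in\mathbb R^d$ is assigned to the mode of the density $f$ at which its gradient line ends. We parametrize this line by

$$x'(t)=\nabla\log f(x(t)),\qquad x(0)=x_0. \tag{1}$$

Given an iid sample $X_1,\dots,X_n$ from $f$ and a kernel $\Phi$, let $\hat f^\Phi(x)=(nh^d)^{-1}\sum_i\Phi((x-X_i)/h)$. For two kernels $\Phi,\Psi$ and a step size $a>0$, the algorithm starts at $\hat x_0=x_0$ and computes

$$\hat x_{\ell+1}=\hat x_\ell+a\,\hat v(\hat x_\ell),\qquad \hat v=\nabla\hat f^\Psi/\hat f^\Phi, \tag{2}$$

with $\hat v=0$ where the denominator vanishes. Let $\hat x_a(t)$ be the polygonal line that passes through $\hat x_\ell$ at time $a\ell$. In the original proposal, $\Phi$ is uniform on the unit ball and $\Psi$ is the Epanechnikov kernel. Then

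$$\hat v(x)=\frac{d+2}{h^2}\big(\bar X_h(x)-x\big), \tag{3}$$

where $\bar X_h(x)$ is the average of the observations within distance $h$ of $x$. We call this the *flat* mean shift.

Arias-Castro, Mason and Pelletier (2016, Theorem 3) treat a smooth kernel $\Phi=\Psi$ and a $C^3$ density. When the line ends at a nondegenerate mode and $h\to0$, they show that, almost surely for large $n$,

$$\sup_{t\ge0}\|\hat x_a(t)-x(t)\|\le C(a+h^2)^\delta\qquad\text{provided}\qquad \frac{nh^{d+6}}{\log n}\to\infty. \tag{4}$$

Here $\delta<1/2$ depends on the Hessian at the mode. Arias-Castro and Qiao (2022) prove consistency for density estimates that are accurate to second order. Arias-Castro and Qiao (2026) obtain a Gaussian limit for the plug-in flow when $nh^{d+4}/\log n\to\infty$, following Koltchinskii et al. (2007). Chen et al. (2017) bound the error on the cluster boundaries by the uniform error on the gradient. All these arguments need the estimated gradient to be close to the true one. Its noise has size $(nh^{d+2})^{-1/2}$, so they cannot apply unless $nh^{d+2}\to\infty$.

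We prove consistency far below this threshold, where the noise in $\hat v$ exceeds the signal by a power of $n$. If the steps are much longer than $h$, successive iterates mostly see different observations. The errors of the $1/a$ steps made per unit of time then average out, and leave a variance of order

$$\rho=\frac{a}{nh^{d+2}}. \tag{5}$$

This can tend to zero even though $nh^{d+2}$ does. The difficulty is that the iterates also return to observations they have already used. We control these returns, and thereby lower the exponent $d+6$ in (4) to the optimal value $d$ for the flat mean shift in dimension $d\ge4$.

Section 2 states the error bound and the limit law. Section 3 draws the consequences for the choice of bandwidth. Section 4 contains the proofs.

## 2. Main results

Throughout, $d\ge2$ and $f$ is a bounded density. We assume that the solution of (1) converges to a point $x^\star$, that $f$ is positive and $C^2$ near $\Gamma=\{x(t):t\ge0\}\cup\{x^\star\}$, and that the Hessian $H_f(x^\star)$ is negative definite.

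The kernels are nonnegative and even, vanish outside the closed unit ball, and integrate to one. We assume that $\Phi$ is bounded, $\Psi$ is Lipschitz, and $\int\nabla\Psi\nabla\Psi^\top=c_\Psi I$. The last condition holds for spherically symmetric kernels and for products of one even univariate kernel.

The sequences $h=h_n$ and $a=a_n$ are deterministic. For some fixed $\epsilon>0$ and all large $n$, they satisfy

$$a\le n^{-\epsilon},\qquad \rho\le1,\qquad nh^{d+2}\le\log^2n. \tag{6}$$

The last inequality selects the small bandwidths of interest; larger ones are discussed in Section 3. We also assume one of the following.

* **Regime I.** The kernels are as above, and $\rho^2\,nh^{d+4/(d+2)}\ge n^\epsilon$.
* **Regime II.** The mean shift is flat, $d\ge4$, $nh^d\ge n^\epsilon$, and $\rho\ge(nh^d)^{-1/(20d)}$.

We stop the algorithm at time $t_n=\log^2n$ and compare its output with the entire gradient line.

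**Theorem 1 (Uniform error bound)** *Assume (6) and $\rho\log n\to0$. There is a constant $C$ such that*

$$\sup_{t\ge0}\|\hat x_a(t\wedge t_n)-x(t)\|\le C\sqrt{\frac{a\log n}{nh^{d+2}}} \tag{7}$$

*holds with probability $1-o(1)$ in Regime I, and with probability $1-O(n^{-2})$ in Regime II. In particular, in Regime II it holds almost surely for all large $n$.*

The next result shows that the rate is exact up to the factor $\sqrt{\log n}$, and that $\rho\to0$ is necessary.

**Theorem 2 (Limit law)** *Assume (6) and either regime, and fix $t^\ast>0$. If $\rho\to0$, then $\rho^{-1/2}(\hat x_a-x)$ converges weakly in $C([0,t^\ast],\mathbb R^d)$ to the solution of*

$$\mathrm dU(t)=H_{\log f}(x(t))\,U(t)\,\mathrm dt+\sqrt{c_\Psi/f(x(t))}\;\mathrm dB(t),\qquad U(0)=0, \tag{8}$$

*where $B$ is a standard Brownian motion. If $\rho\not\to0$, then $\sup_{t\le t^\ast}\|\hat x_a(t)-x(t)\|$ does not tend to zero in probability.*

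Kong and Tao (2020) observed that large steps make deterministic gradient descent behave like a stochastic method on an objective with fine-scale oscillations. Here the oscillations come from the sample. In Regime I we show that no observation is used twice, an argument in the tradition of Kesten and Papanicolaou (1980).

In Regime II, reuse can no longer be excluded. We argue by induction on the time horizon, comparing the iteration with one that has forgotten its past. This strategy is due to Elboim and Sly (2022) for the interchange process, and to Elboim, Gloria and Hernández (2025) for the Lorentz mirror walk, also in dimension $d\ge4$. Two further problems arise here. The mean-shift map is not invertible, so it could trap the iterates. Moreover, the drift to be recovered can be much smaller than the effect of a single return, so these effects must be shown to cancel.

## 3. The range of admissible bandwidths

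Call the algorithm *consistent* if the left-hand side of (7) tends to zero in probability.

**Corollary 1** *Let $x_0\ne x^\star$ and $h=n^{-\theta}$ with $\theta>0$.*

*(i) For the flat mean shift with $d\ge4$, some sequence of step sizes makes the algorithm consistent if and only if $\theta<1/d$. In that case the convergence can be taken to be almost sure.*

*(ii) For any $d\ge2$ and any kernels as in Section 2, such step sizes exist whenever $d+\frac4{d+2}<\frac1\theta\le d+2$.*

For example, when $d=4$, the condition in (4) reads $\theta<1/10$, and consistency of the gradient requires $\theta<1/6$. The true limit for the flat mean shift is $\theta<1/4$.

The tuning does not depend on $x_0$. Suppose that $f$-almost every starting point satisfies our assumptions. In Regime II, Theorem 1 and Fubini's theorem then show that, with probability one, the output converges to the correct mode from $f$-almost every starting point.

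For larger bandwidths, averaging and stopping are not needed. If $\|\hat v-\nabla\log f\|\le\eta$ on a fixed neighborhood of $\Gamma$ and $a+\eta$ is small, the elementary Lemma 1 below gives

$$\sup_{t\ge0}\|\hat x_a(t)-x(t)\|\le C(a+\eta). \tag{9}$$

Under the hypotheses of (4) one has $\eta=O(h^2)$ (Arias-Castro et al., 2016, Section 4.6), so (4) holds with $\delta=1$.

Theorem 1 enlarges the set of bandwidths that work; it does not improve on the rate of an optimally smoothed estimator. It concerns steps $a\gg h^2$, and says nothing about the iterates after time $t_n$. We do not know the optimal exponent for $d\in\{2,3\}$ or for kernels other than the flat one.

## 4. Proofs

Section 4.1 collects the tools and states a martingale approximation, Proposition 1. It is proved for the two regimes in Sections 4.2 and 4.3. The results above are deduced from it in Sections 4.4 to 4.6.

### 4.1 Preliminary results

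Constants $c,C>0$ depend only on $f,x_0,d,\epsilon$ and the kernels, and $n$ is large. Put $b=\log^2n$, and write $X\lesssim Y$ for $X\le b^CY$. A quantity is *negligible*, written $\mathrm{neg}$, if it is $O(n^{-\gamma})$ for every $\gamma$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All bounds are uniform in the points, states and time indices involved. Set

$$k=nh^d,\qquad L=\rho\sqrt k,\qquad \beta=a/h,\qquad N=\lceil b/a\rceil .$$

In units of $h$, a step has typical length $L$ and mean of order $\beta$. In both regimes these parameters lie between $n^{-C}$ and $n^C$, and

$$n^c\le L\le\sqrt k,\qquad hL=\sqrt{a\rho},\qquad \beta/L=h\sqrt k\le\sqrt b,\qquad N(\beta/L)^2\lesssim1/\rho. \tag{10}$$

Multiplying $\log f$ by a smooth cutoff, we obtain a positive $C^2$ function $g$ that is constant outside a compact set and equals $f$ within some distance $2r_0$ of $\Gamma$. Let $v=\nabla\log g$, which is bounded and Lipschitz.

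**Lemma 1** *Let $y_\ell=x_0+a\sum_{j<\ell}v(y_j)+E_\ell$ be a finite or infinite sequence, where $E_0=0$ and $\|E_\ell-E_j\|\le\eta$ whenever $a|\ell-j|\le2$. If $a+\eta\le c$, then $\sup_\ell\|y_\ell-x(a\ell)\|\le C(a+\eta)$.*

**Proof** Let $\varphi_t$ be the flow of $v$. The discrete Gronwall inequality gives
$$\|y_\ell-\varphi_{a(\ell-j)}(y_j)\|\le C(a+\eta)\qquad\text{for }0\le a(\ell-j)\le2.$$
It therefore suffices to bound $e_i=\|y_{im}-x(aim)\|$, where $m=\lceil1/a\rceil$. We always have $e_{i+1}\le Ce_i+C(a+\eta)$.

Choose $r,\nu>0$ such that $H_{\log g}\le-\nu I$ on $B(x^\star,2r)$. This ball is forward invariant, and $\varphi_t$ contracts distances in it by $e^{-\nu t}$. After a bounded number of indices, $x(aim)\in B(x^\star,r)$. From then on $e_{i+1}\le e^{-\nu}e_i+C(a+\eta)$ as long as $e_i\le r$. The result follows by induction. ∎

To obtain (9), apply the lemma to $(\hat x_\ell)$ up to its first exit from a small neighborhood of $\Gamma$. The conclusion shows that there is no exit.

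**Reduction to a Poisson process.** We may replace the sample by a Poisson process of intensity $ng$. To see this, stop the iteration after $N$ steps, or earlier if it gets farther than $r_0$ from $\Gamma$. The stopped iteration has the same law under the intensities $ng$ and $nf$. It inspects a region of $f$-mass $q\le CNh^d\le Cb/L=o(1)$.

The iid model is the Poisson model of intensity $nf$ conditioned on having $n$ points. Given the inspected data, the number of other points is Poisson with mean $n(1-q)$. By Stirling's formula, the density of the iid law of the inspected data with respect to the Poisson law is thus at most
$$\frac{\max_j\mathbb P(\mathrm{Poi}(n(1-q))=j)}{\mathbb P(\mathrm{Poi}(n)=n)}=1+o(1).$$
So probability bounds transfer up to a factor $1+o(1)$, and the total variation distance tends to zero. This suffices for both theorems.

We now divide all lengths by $h$. The data become a Poisson process $\Pi$ of intensity $\lambda(z)=kg(hz)$, and (2) becomes the iteration of the map

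$$Tz=z+\rho k\,\frac{S(z)}{D(z)},\qquad S(z)=\sum_{p\in\Pi}\nabla\Psi(z-p),\qquad D(z)=\sum_{p\in\Pi}\Phi(z-p).$$

The point $Tz$ depends only on the data in the *window* $W(z)=\bar B(z,1)$. After finitely many windows have been inspected, each chosen from the previous observations, $\Pi$ is still Poisson on the remaining region. An iterate is *fresh* if it is at distance more than 2 from all earlier ones. A step is *short* if its length is at most $bL$, and *long* otherwise. Let $\xi(z)=Tz-z$ if this step is short, and $\xi(z)=0$ if not.

We also use the constant intensities obtained by replacing $g$ with one of its values, in which case $v$ is replaced by $0$. These intensities and $\lambda$ are called *admissible*.

The next lemma compares expectations under two intensities.

**Lemma 2** *Let $\lambda_1,\lambda_2$ be admissible. Suppose that $\Pi$ is observed on at most $t$ disjoint sets, each contained in a unit ball and chosen from the previous observations, and that $|\lambda_1-\lambda_2|\le\delta\sqrt k$ on these sets. If $G$ is a function of the observations with second moment at most $n^C$ under both laws, then*
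$$\|\mathbb E_1G-\mathbb E_2G\|\le b\,\delta\sqrt t\,\big(\mathbb E_1\|G\|+\mathbb E_2\|G\|\big)+\mathrm{neg}.$$

**Proof** We may assume $0<\delta\sqrt t\le1$. Let $Z=\mathrm d\mathbb P_2/\mathrm d\mathbb P_1$ be the likelihood ratio of the observations. Put $w=\lambda_2/\lambda_1-1$ and $\kappa=\pm1/(\delta\sqrt t)$. The factor of $Z^\kappa$ contributed by an observed set $U$ has conditional $\mathbb P_1$-expectation
$$\exp\int_U\{(1+w)^\kappa-1-\kappa w\}\lambda_1\le e^{C/t}.$$
Hence $\mathbb P_1(|\log Z|>b\delta\sqrt t)\le Ce^{-b}$, and by symmetry the same holds under $\mathbb P_2$. This event contributes negligibly, by the Cauchy–Schwarz inequality. On its complement, use $|Z-1|\le|\log Z|(1+Z)$. ∎

We also need a small-ball bound. Let $V=\sum_{p\in\Pi}F(p)$, where $F$ is compactly supported with values in $\mathbb R^d$, $\|F\|\le C$, and $\int FF^\top\lambda\ge\gamma^2I$. Then

$$\sup_y\mathbb P(\|V-y\|\le r)\le C(r/\gamma)^d\qquad\text{for } r\ge1. \tag{11}$$

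Indeed, the inequality of Esseen (1968) bounds the left-hand side by $Cr^d\int_{\|u\|\le c/r}|\mathbb Ee^{iu\cdot V}|\,\mathrm du$. The integrand equals $\exp\{-\int(1-\cos(u\cdot F))\lambda\}$, which is at most $e^{-c\gamma^2\|u\|^2}$.

**Lemma 3** *For any admissible intensity and any $z,y$, we have $\|Tz-z\|\le bL/2$ w.o.p., and*
$$\|\mathbb E\xi(z)-\beta v(hz)\|\lesssim\frac\beta{\sqrt k},\qquad \frac{\operatorname{Cov}\xi(z)}{L^2}=\frac{c_\Psi I}{g(hz)}+O(n^{-c}),\qquad \mathbb P(\|Tz-y\|\le2)\le CL^{-d}.$$

**Proof** Integration by parts gives $\mathbb ES=h\lambda(z)v(hz)+O(kh^2)$. Also $\operatorname{Cov}S=c_\Psi\lambda(z)I+O(kh)$ and $\mathbb ED=\lambda(z)+O(kh)$. By (10) and Bernstein's inequality, $\|S\|+|D-\lambda(z)|\le b^{3/4}\sqrt k$ w.o.p. This proves the first assertion. It also shows that $\zeta=\xi(z)-\rho kS/\lambda(z)$ satisfies $\mathbb E\|\zeta\|^2\lesssim L^2/k$, which gives the covariance.

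Under the constant intensity $\lambda(z)$, reflection about $z$ shows that $\zeta$ has mean zero. Lemma 2 with $t=1$ and $\delta=C\beta/L$ then gives $\|\mathbb E\zeta\|\lesssim\beta/\sqrt k$. Since $h\lesssim1/\sqrt k$, the bound on the mean follows.

For the last bound we may assume $\|y-z\|\le bL$, so that $u=(y-z)/(\rho k)$ has norm at most 1. When $0<D\le Ck$, the event implies $\|S-uD\|\le C/\rho$. As $\nabla\Psi$ is odd and $\Phi$ is even, (11) applies to $S-uD$ with $\gamma^2=ck$. ∎

The following lemma bounds the time that a nearly isotropic process spends in a ball.

**Lemma 4** *Let $(Y_i)$ be adapted to $(\mathcal F_i)$ and let $\sigma\le N$ be a stopping time. Suppose that, on $\{i<\sigma\}$, the increment $Y_{i+1}-Y_i$ has norm at most $CbL$, conditional mean of norm at most $\mu L$, and conditional covariance $L^2(q_iI+O(n^{-c}))$ with $c\le q_i\le C$. If $j\le\sigma$, $1\le R\le n^C$ and $\|Y_j-y\|\le n^C$, then*

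$$\mathbb E\big[\#\{j\le i\le\sigma:\|Y_i-y\|\le RL\}\,\big|\,\mathcal F_j\big]\lesssim R^d\big\{(R+\|Y_j-y\|/L)^{2-d}+N\mu^d\big\}. \tag{12}$$

*The left-hand side is also $\lesssim R^2(1+N\mu^2)$.*

**Proof** Rescale so that $L=1$ and $y=0$. At the cost of a power of $b$, we may assume $R\ge b^4$. Both bounds are trivial if $R\mu>1$. So let $R\mu\le1$, in which case the second follows from the first. Appending an increment made of independent signs, we may assume that the hypotheses also hold at $i=\sigma$.

Let $w(x)=R^2+\|x\|^2$, $\alpha=d/2-1-1/\log n$ and $\phi=w^{-\alpha}/\alpha$. On the relevant range, $w^{1/\log n}$ lies between 1 and $C$. The derivatives of $\phi$ of order $l=1,2,3$ are therefore $O(w^{1-(d+l)/2})$. Its Laplacian is at most $(4\alpha+4-2d)w^{-\alpha-1}\le-4w^{-d/2}/\log n$. With $w_i=w(Y_i)$, Taylor's formula gives
$$\begin{aligned}\mathbb E[\phi(Y_{i+1})-\phi(Y_i)\mid\mathcal F_i]&\le\Big\{-\frac c{\log n}+C\Big(n^{-c}+\mu^2+\frac{b^3}R+\mu\sqrt{w_i}\Big)\Big\}w_i^{-d/2}\\&\le-b^{-1}w_i^{-d/2}+(b\mu)^d.\end{aligned}$$
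For the second line, distinguish whether or not $\mu\sqrt{w_i}\le1/b$.

Sum over $j\le i\le\sigma$. For $d\ge3$ we have $0\le\phi\le Cw^{1-d/2}$, and for $d=2$ we have $|\phi|\le C\log n$. Since $w_i\le2R^2$ when $\|Y_i\|\le R$, we obtain (12). ∎

Both theorems rest on the following approximation, stated in the original units.

**Proposition 1** *Assume (6) and either regime. In the Poisson model there are a filtration, a stopping time $\sigma\le N$, and an adapted sequence with $y_0=x_0$ such that, for $i<\sigma$,*

$$y_{i+1}=y_i+av(y_i)+ar_i+\Delta_{i+1},\qquad \|r_i\|\le n^{-c}\sqrt\rho. \tag{13}$$

*Here $\Delta_{i+1}$ has conditional mean zero, norm at most $Cb\sqrt{a\rho}$, and conditional covariance $a\rho\{c_\Psi I/g(y_i)+O(n^{-c})\}$. Outside an event of probability $o(1)$ in Regime I and $O(n^{-2})$ in Regime II, we have $\sigma=N$, and there are integers $0=\ell_0<\dots<\ell_N$ with*

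$$\|\hat x_\ell-y_i\|+a|\ell-i|\le n^{-c}\sqrt\rho\qquad\text{for }\ell_i\le\ell\le\ell_{i+1},\ i<N. \tag{14}$$

We will use that $a\le\sqrt{ab\rho}$. Consequently, any quantity that is $\lesssim a+\sqrt{a\rho}$ is at most $n^{-c}\sqrt\rho$.

### 4.2 Proof of Proposition 1 in Regime I

Let $z_i=\hat x_i/h$, and let $\mathcal F_i$ be generated by the data in $W(z_0),\dots,W(z_{i-1})$. Say that step $i$ *fails* if it is long or if its endpoint $z_i$ is not fresh. Let $\sigma$ be the index of the first failure, capped at $N$. Put $Y_i=z_0+\sum_{j<i}\xi(z_j)$ and $y_i=hY_i$.

For $i<\sigma$ the window $W(z_i)$ is unexplored, so Lemma 3 applies conditionally on $\mathcal F_i$. Since $1/\sqrt k=\rho/L$, it gives (13) and the properties of $\Delta_{i+1}$. If none of the first $N$ steps fails, (14) holds with $\ell_i=i$.

The probability that the first failure is a long step is negligible. A short step from $z_i$ can end within distance 2 of $z_j$ only if $\|z_i-z_j\|\le2bL$. By Lemma 3, Lemma 4 with $\mu=C\beta/L$, and (10), the probability of a failure is at most
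$$\mathrm{neg}+CL^{-d}\sum_{j<N}\mathbb E\,\#\{j\le i<\sigma:\|Y_i-Y_j\|\le2bL\}\lesssim\frac{N}{\rho L^d}\lesssim\big(\rho^2kh^{4/(d+2)}\big)^{-(d+2)/2}.$$
The last expression is at most $n^{-2\epsilon}$. ∎

### 4.3 Proof of Proposition 1 in Regime II

Let $\omega=(d+2)\rho k$. By (3), $Tz$ equals $(1-\omega)z$ plus $\omega$ times the average of $\Pi\cap W(z)$. Put $K=k^{1/(10d)}$. The assumptions of Regime II give

$$1/\rho\le\sqrt K,\qquad K^2\le L^{1/9},\qquad K^2\rho^{-d}\le k^{1/10}. \tag{15}$$

We measure how crowded a finite set $A$ is by
$$\Theta(A)=\sup_{y\in\mathbb R^d,\ r\ge1}r^{-2}\,\#\big(A\cap\bar B(y,rL)\big).$$
This quantity is monotone and subadditive. By Lemma 3, if $W(z)$ is unexplored, then

$$\mathbb P\big(\text{the step from $z$ is long or ends within distance 2 of }A\cup\{z\}\big)\lesssim(1+\Theta(A))L^{-d}. \tag{16}$$

**The chain of fresh iterates.** A *state* is a triple $s=(z,A,\pi)$. Here $A$ is a finite set of past iterates, $z$ is at distance more than 2 from $A$, and $\pi$ is a finite configuration in $W(A)=\bigcup_{y\in A}W(y)$.

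Fix an integer $J\ge5+160/\epsilon$. To make a *move* from $s$, complete $\pi$ by a Poisson process outside $W(A)$. Compute $w_0=z$ and $w_j=Tw_{j-1}$ until one of the following occurs, checked in this order.

1. The step to $w_j$ is long. The chain *dies*.
2. The point $w_j$ is at distance more than 2 from $A'=A\cup\{w_0,\dots,w_{j-1}\}$. The new state consists of $w_j$, $A'$ and the configuration in $W(A')$.
3. We have $j=J$. The chain dies.

A dead chain keeps the values of $z$ and $A$ from its last live state. This defines a Markov chain $s_i=(z_i,A_i,\pi_i)$ with $\|z_{i+1}-z_i\|\le JbL$. Let $\mathcal F_i$ record what is observed in the first $i$ moves.

The whole chain from $s$ can be run in the single configuration $\pi\cup(\Pi\setminus W(A))$. We identify a point $z$ with the state $(z,\emptyset,\emptyset)$. As long as it is alive, the chain from $z$ lists the fresh iterates of $T$.

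We first show that the iteration is not trapped.

**Lemma 5** *For the chain started at a point, the probability of dying within $N$ moves, from a state with $\Theta(A_i)\le K$, is $O(n^{-2})$.*

**Proof** Let $\mathcal B$ be the ball of radius $2NJbL$ about the starting point. Call a configuration *regular* if it has the following two properties.

* For every $z\in\mathcal B$, the window $W(z)$ contains between $ck$ and $Ck$ points, and the step from $z$ is short.
* For all unit balls $B,B'\subset\mathcal B$, the set of data points in $W(z)$ takes at most $k^{d-1/8}$ values as $z$ ranges over $B\cap T^{-1}B'$.

**Claim.** *$\Pi$ is regular w.o.p.* Tile space by the cubes of side $1/k$ centered on the grid $k^{-1}\mathbb Z^d$. For a given cube, the expected number of data points that lie in $W(z)$ for some but not all $z$ in the cube is $O(1)$. So w.o.p. there are at most $b$ such points for every cube meeting $\mathcal B$.

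W.o.p., the windows at the centers of these cubes contain between $2ck$ and $Ck/2$ points, and the steps from the centers have length at most $bL/2$. Then $T$ oscillates by at most $Cb\omega/k\le Cb$ on each cube, and the first property follows. Balls have VC dimension $d+1$, so by Sauer's lemma the content of the window takes at most $(b+1)^{d+1}$ values on each cube.

For the second property, fix grid points $o,y$ with $\|o-y\|\le2bL$, and let $\Lambda$ be the set of grid points in $\bar B(o,2)$. Call $z\in\Lambda$ *marked* if
$$\Big\|\sum_{p\in\Pi\cap W(z)}\big(p-z-(y-z)/\omega\big)\Big\|\le Cb/\rho .$$
On the preceding events, the center of a cube meeting $\mathcal B$ is marked whenever $T$ sends some point of that cube into $\bar B(y,2)$. There are polynomially many relevant pairs $(o,y)$. It thus suffices to show that, w.o.p., at most a fraction $k^{-1/7}$ of $\Lambda$ is marked.

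Let $r=k^{-1/(4d+8)}$ and $m=\lceil b\rceil$. Take $z^1,\dots,z^m\in\Lambda$ at mutual distance at least $r$. Order them by increasing distance from a point $o'$ with $\|o'-o\|=3$, and let $e$ be the unit vector along $z^i-o'$. For $l<i$, expanding $\|z^l-o'\|^2\le\|z^i-o'\|^2$ gives $\langle z^l-z^i,e\rangle\le-r^2/10$. Hence $W(z^i)$ contains an open ball of radius $r^2/20$ that misses all the earlier windows.

Condition on $\Pi$ outside this ball and apply (11) with $\gamma^2=ckr^{2d+4}=c\sqrt k$. The conditional probability that $z^i$ is marked is $\lesssim\rho^{-d}k^{-d/4}$, and so is at most $k^{-1/2}$. Thus all $m$ points are marked with probability at most $k^{-m/2}$.

A ball of radius $r$ contains at most a fraction $Cr^d\le Ck^{-1/6}$ of $\Lambda$. If a fraction $k^{-1/7}$ or more of $\Lambda$ is marked, then the separated, fully marked tuples form at least a fraction $(k^{-1/7}/2)^m$ of $\Lambda^m$. By Markov's inequality, this has probability at most $(2k^{1/7-1/2})^m$, which is negligible. The claim is proved.

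Now condition on $\mathcal F_i$, where $i<N$ and the state $(z,A,\pi)$ is live with $\Theta(A)\le K$. Suppose that the configuration is regular and the next move is fatal. Then the move has $J$ short steps, none of which ends at a fresh point. So $w_1,\dots,w_J$ all lie in
$$Q=\{w:\ \|w-z\|\le JbL,\ \operatorname{dist}(w,A\cup\{z\})\le2J\}.$$
This set is $\mathcal F_i$-measurable and is covered by $\lesssim K$ unit balls.

Let $\mathcal D$ be the set of regular configurations for which $w_1,\dots,w_J\in Q$. These configurations have at least $ck$ points in the unexplored window $W(z)$. We apply, in the unexplored region, the Mecke formula $\mathbb E\sum_{p\in\Pi}F(p,\Pi)=\int\mathbb EF(p,\Pi\cup\{p\})\lambda(p)\,\mathrm dp$ (Last and Penrose, 2017, Theorem 4.1). It gives

$$\mathbb P(\Pi\in\mathcal D\mid\mathcal F_i)\le C\,\mathbb E[\operatorname{vol}(P)\mid\mathcal F_i],\qquad P=\{p\in W(z):\Pi\cup\{p\}\in\mathcal D\}. \tag{17}$$

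**Claim.** *For every $\Pi$, $\operatorname{vol}(P)\lesssim n^{-4}$.* We may discard the points of $\Pi$ from $P$. For $p\in P$, let $T_p$ and $w_j(p)$ be the map and the iterates in the configuration $\Pi\cup\{p\}$. The *itinerary* of $p$ is the list of pairs
$$\big(\Pi\cap W(w_j(p)),\ \iota_j\big),\qquad \iota_j=\mathbf 1\{p\in W(w_j(p))\},\qquad 1\le j<J.$$
Fix $p^\ast\in P$. On $\mathcal B$, the maps $T_p$ and $T_{p^\ast}$ differ by at most $C\omega/k\le C$. So $w_j(p)\in Q$, and $T_{p^\ast}w_j(p)$ is within distance $C$ of $Q$. By the regularity of $\Pi\cup\{p^\ast\}$, each entry of the itinerary takes $\lesssim K^2k^{d-1/8}$ values.

Among the $p$ with a given itinerary, $w_j(p)=\alpha_jp+\text{const}$ for scalars $\alpha_j$ that satisfy
$$\alpha_1=\omega/n_0,\qquad \alpha_{j+1}=(1-\omega)\alpha_j+\omega\iota_j/n_j .$$
Here $n_j\in[ck,Ck]$ is the number of points in the window at $w_j(p)$. Since $\omega/n_j\le C\alpha_1$ and $\omega\to\infty$, induction gives $|\alpha_{j+1}|\ge\omega|\alpha_j|/2$. As $w_J(p)\in Q$, these $p$ occupy a volume at most $|\alpha_J|^{-d}\operatorname{vol}(Q)$. Summing over itineraries and using (15),
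$$\operatorname{vol}(P)\lesssim K\rho^{-d}\big(K^2k^{d-1/8}\omega^{-d}\big)^{J-1}\le k^{1/10-(J-1)/40}\le n^{-4}.$$

This proves the claim. The lemma follows by summing (17) over $i<N$, since $a\ge h^2\ge n^{-1/2}$ implies $N\le n$. ∎

The next lemma shows that a chain that is close to a martingale leaves a sparse trace and avoids sparse sets. For a finite set $A$, let $\tau_A\ge1$ be the index of the first move that contains a short step ending within distance 2 of $A$.

**Lemma 6** *Start the chain at a point $z$, with any admissible intensity, and let $m\le N$. Let $\sigma$ be the first index at which the chain is dead or $\Theta(A_i)>K$, capped at $m$. Suppose that $(Y_i)$ is adapted, with $\|Y_i-z_i\|\le b$ for $i\le\sigma$ and $\|\mathbb E[Y_{i+1}-Y_i\mid\mathcal F_i]\|\le C\beta$ for $i<\sigma$.*

*(i) The hypotheses of Lemma 4 hold with $\mu=C\beta/L$ and $q_i=c_\Psi/g(hz_i)$. Moreover, $\Theta(A_m)\le K$ w.o.p.*

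*(ii) If $(Y_i)$ is a martingale, then $\max_{i\le m}\|z_i-z\|\le b^2L\sqrt m$ w.o.p., and $\mathbb P(\tau_A\le m+1)\le L^{-7/2}$ for every $A$ with $\Theta(A)\le b^2K$.*

**Proof** (i) For $i<\sigma$, (16) shows that $z_{i+1}-z_i=\xi(z_i)$ except with conditional probability $\lesssim KL^{-d}$. Hence $Y_{i+1}-Y_i-\xi(z_i)$ has conditional second moment $\lesssim1$, and Lemma 3 gives the first assertion.

By Lemma 4 and (10), from any stopping time the expected number of further visits of $(Y_i)_{i\le\sigma}$ to $\bar B(y,RL)$ is at most some $H\lesssim R^2/\rho$. So more than $2H$ further visits occur with conditional probability at most $1/2$. Iterating, the total number of visits is at most $b(2H+1)$ w.o.p.

Take a union bound over the integers $R\le n^C$ and the $y\in\mathbb Z^d$ within distance $n^C$ of $z$. The move from $s_i$ adds at most $J$ points to $A_i$, all within distance $2JbL$ of $Y_i$. It follows that $\Theta(A_\sigma)\lesssim1/\rho\le\sqrt K$ w.o.p. Finally, $\Theta(A_m)>K$ implies $\Theta(A_\sigma)>K$.

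(ii) By (i), w.o.p. $z_i=z_{i\wedge\sigma}$ for all $i\le m$. The first bound is then Azuma's inequality for $(Y_{i\wedge\sigma})$.

If $\tau_A=i+1$, then $s_i$ is live and $z_i$ is within distance $JbL+2$ of some $y\in A$. Furthermore, the first step from $z_i$ ends within distance 2 of $A\cup A_i\cup\{z_i\}$, since otherwise the move would finish without approaching $A$. When $\Theta(A_i)\le K$, this last event has conditional probability $\lesssim KL^{-d}$, by (16). Using (i), and then (12) with $\mu=0$ and $R=2Jb$, we get
$$\mathbb P(\tau_A\le m+1)\lesssim\mathrm{neg}+KL^{-d}\sum_{y\in A,\ \|y-z\|\le n^C}(1+\|y-z\|/L)^{2-d}.$$
The dyadic shell of radius $rL$ contributes at most $C\Theta(A)r^{4-d}$ to the sum, and there are $O(\log n)$ shells. Since $d\ge4$, the probability is $\lesssim K^2L^{-4}$. We conclude by (15). ∎

We can now identify the drift. For a live state $s=(z,A,\pi)$, define
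$$u_m(s)=\mathbb E_s[z_m-z],\qquad \chi_m(s)=u_m(s)-u_m(z),$$
and set both to zero for dead states. Thus $\chi_m$ is the effect of the past on the mean displacement. For a constant intensity, $u_m(z)=0$ by reflection about $z$. Let $M=\lceil1/\beta\rceil$, so that $M\le N$.

**Lemma 7** *If $m\le M$ and $s$ is live with $\Theta(A)\le2K$, then $\|u_m(s)-m\beta v(hz)\|\le M\beta L^{-1/2}$.*

**Proof** We prove by induction on $1\le m\le M$ that, for all admissible intensities, all points $z$ and all such states $s$,

$$\|u_m(z)-m\beta v(hz)\|\le m\beta L^{-3/4}(1+\lceil\log_2m\rceil), \tag{18}$$

$$\|\chi_m(s)\|\le L^{-2}. \tag{19}$$

These bounds imply the lemma because $M\beta\ge1$. The constants and negligible terms below do not depend on $m$.

Let $m=1$. By (16), $G=z_1-z-\xi(z)$ satisfies $\mathbb E\|G\|\lesssim KL^{-3}$, whether the chain starts from $s$ or from $z$. This gives (19). From $z$, and under the constant intensity $\lambda(z)$, $G$ has mean zero. Lemma 2 with $t=J$ and $\delta\lesssim hL\sqrt k=\beta$ gives $\|\mathbb E_zG\|\lesssim\beta L^{-2}$. Together with Lemma 3, this proves (18).

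Now let $2\le m\le M$, so that $m\beta\le2$, and assume both bounds for all smaller horizons. For $j<m$ we then have $\|u_j(z)\|\le Cm\beta$, and $\|u_j(s)\|\le C$ when $\Theta(A)\le2K$. A move increases $\Theta$ by at most $J\le K$. So Lemma 6 applies, with horizon $m-1$, to the martingale $Y_i=z_i+u_{m-1-i}(s_i)$. For the chain started at any point $z$, it gives

$$\Theta(A_{m-1})\le K\quad\text{and}\quad\max_{i<m}\|z_i-z\|\le b^2L\sqrt m\qquad\text{w.o.p.} \tag{20}$$

It also gives $\mathbb P_z(\tau_A\le m)\le L^{-7/2}$ whenever $\Theta(A)\le b^2K$.

**A recursion for $\chi$.** Let $j\le m$, and let $s=(z,A,\pi)$ be live with $\Theta(A)\le b^2K$. Run the chain from $z$ in $\Pi$, and the chain from $s$ in $\pi\cup(\Pi\setminus W(A))$. Until an iterate comes within distance 2 of $A$, the two chains see the same data and compute the same iterates. So $\tau=\tau_A$ is the same for both, and their first $\tau-1$ moves agree.

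Let $\mathcal E$ be the event that $\tau\le j$, that the iterates added in the first $\tau-1$ moves form a set with $\Theta\le K$, and that $\|z_i-z\|\le b^2L\sqrt m$ for $i<\tau$. This event is the same for both chains and has probability at most $L^{-7/2}$. By (20), $\{\tau\le j\}\setminus\mathcal E$ has negligible probability. Apply the strong Markov property at $\tau$ to each chain separately. The common parts cancel, leaving

$$\chi_j(s)=\mathbb E_sG-\mathbb E_zG+\mathrm{neg},\qquad G=\mathbf 1_{\mathcal E}\,\{z_\tau-z_{\tau-1}+u_{j-\tau}(s_\tau)\}. \tag{21}$$

Fix a point $o$. Let $\mathcal S_l$ be the set of live states with $\Theta(A)\le2lK$ and $\|z-o\|\le2lb^2L\sqrt m$. If $s\in\mathcal S_l$ with $l\le3b$, then (21) applies. On $\mathcal E$, the state $s_\tau$ of either chain is dead or belongs to $\mathcal S_{l+1}$.

**Claim.** *The quantity $e_l=\sup\{\|\chi_j(s)\|:j\le m,\ s\in\mathcal S_l\}$ is at most $L^{-2}$ for $l\le2b$.* For live $s_\tau$, write $u_{j-\tau}(s_\tau)=u_{j-\tau}(z_\tau)+\chi_{j-\tau}(s_\tau)$. The first term is bounded, since $j-\tau<m$. So (21) gives
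$$e_l\le2L^{-7/2}(2JbL+e_{l+1})+\mathrm{neg}\qquad\text{for }l\le3b.$$
Iterate this $\lfloor b\rfloor$ times and finish with the trivial bound $e_l\le2mJbL$. This proves the claim. Since $o$ is arbitrary, it also proves (19).

It remains to prove (18) for the intensity $\lambda$. Mark with a bar the quantities that correspond to the constant intensity $\lambda(o)$. In particular, $\bar u_j=\bar\chi_j$.

**Claim.** *With $e'_l=\sup\{\|\chi_j(s)-\bar\chi_j(s)\|:j\le m,\ s\in\mathcal S_l\}$, we have $e'_1\le m\beta L^{-2}$.* Let $s\in\mathcal S_l$ with $l\le b$, and let $\bar G$ be the function $G$ of (21) with $\bar u$ in place of $u$. By the induction hypothesis and the previous claim,
$$\|G-\bar G\|\le(Cm\beta+e'_{l+1})\mathbf 1_{\mathcal E},\qquad \|\bar G\|\le2JbL\,\mathbf 1_{\mathcal E}.$$
To evaluate $\bar G$, we run the chain for at most $\tau\wedge j$ moves, and stop earlier if $\|z_i-z\|$ exceeds $b^2L\sqrt m$. This inspects at most $Jm$ windows, all within distance $\lesssim L\sqrt m$ of $o$. Lemma 2 therefore applies with $\delta\lesssim\beta\sqrt m$ and $t=Jm$. For either starting state, it gives $\|\mathbb E\bar G-\bar{\mathbb E}\bar G\|\lesssim m\beta L^{-5/2}$.

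Subtracting the two versions of (21), we obtain
$$e'_l\le2L^{-7/2}e'_{l+1}+b^Cm\beta L^{-5/2}\qquad\text{for }l\le b.$$
Iterating $\lfloor b\rfloor$ times proves the claim.

**Doubling the horizon.** Let $m_1=\lceil m/2\rceil$ and $m_2=\lfloor m/2\rfloor$. By the Markov property,

$$u_m(o)=u_{m_1}(o)+\mathbb E_o\big[u_{m_2}(z_{m_1})\mathbf 1\{s_{m_1}\text{ live}\}\big]+\mathbb E_o\chi_{m_2}(s_{m_1}). \tag{22}$$

For the constant intensity, this identity reads $\bar{\mathbb E}_o\bar\chi_{m_2}(s_{m_1})=0$.

Consider the last term of (22). At negligible cost under either law, restrict it to the event that the bounds in (20) hold up to index $m_1$. Then $s_{m_1}$ is dead or lies in $\mathcal S_1$. Replacing $\chi$ by $\bar\chi$ costs at most $e_1'$. Replacing $\mathbb E_o$ by $\bar{\mathbb E}_o$ costs $\lesssim m\beta L^{-2}$, by (19) and Lemma 2 applied as above. Hence this term has norm $\lesssim m\beta L^{-2}$.

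In the middle term, the chain is dead with probability $O(n^{-2})$, by (20) and Lemma 5. Also,
$$\|v(hz_{m_1})-v(ho)\|\le ChmJbL\lesssim hL/\beta=1/\sqrt k\le1/L.$$
Applying (18) at the horizons $m_1$ and $m_2$, and using $\lceil\log_2m_1\rceil\le\lceil\log_2m\rceil-1$, we get
$$\|u_m(o)-m\beta v(ho)\|\le m\beta L^{-3/4}\lceil\log_2m\rceil+b^Cm\beta/L.$$
This proves (18) and closes the induction. ∎

**End of the proof of Proposition 1.** Start the chain at $x_0/h$, and define $\sigma$ as in Lemma 6 with horizon $N$. For $jM\le i\le(j+1)M$, put $i'=(j+1)M-i$ and
$$Y_i=z_i+u_{i'}(s_i)-\frac{i'}M\,u_M(s_{jM}),\qquad y_i=hY_i .$$
At multiples of $M$ this gives $Y_i=z_i$, so the definition is consistent. If $M=1$, then $Y_i=z_i$ for all $i$. Otherwise $M\beta\le2$, and Lemma 7 gives $\|Y_i-z_i\|\le C$ for $i\le\sigma$.

Let $jM\le i<(j+1)M$ and $i<\sigma$. Since $M-1<1/\beta$, we have $\|y_i-hz_{jM}\|\lesssim1/\sqrt k$. The Markov property and Lemma 7 give
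$$\mathbb E[Y_{i+1}-Y_i\mid\mathcal F_i]=u_M(s_{jM})/M=\beta\{v(y_i)+O(L^{-1/2})\}.$$
By (15), $L^{-1/2}\le n^{-c}\sqrt\rho$, which proves (13). Lemma 6(i) gives the stated properties of $\Delta_{i+1}$, and shows that $\Theta(A_N)\le K$ w.o.p.

By Lemma 5, with probability $1-O(n^{-2})$ the chain survives $N$ moves and $\sigma=N$. On this event $hz_i=\hat x_{\ell_i}$, where $\ell_0<\ell_1<\cdots$ are the indices of the fresh iterates. For $\ell_i\le\ell\le\ell_{i+1}$ we have $\|\hat x_\ell-y_i\|\lesssim hL=\sqrt{a\rho}$.

By (16), a move from $s_i$ with $i<\sigma$ has more than one step with conditional probability at most $L^{-3}$. Chernoff's bound shows that w.o.p. there are at most $2NL^{-3}+b$ such moves. Hence $a(\ell_{i+1}-i)\lesssim L^{-3}+a$, and (14) follows. ∎

### 4.4 Proof of Theorem 1

Set $\Delta_{i+1}=0$ for $i\ge\sigma$. The inequality of Freedman (1975) states that a real martingale started at zero, with increments bounded by $B$ and total conditional variance at most $V$, exceeds $\eta$ with probability at most $\exp\{-\eta^2/(2V+2B\eta)\}$.

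We apply it to each coordinate of $\pm\sum\Delta_i$, over each interval of at most $2/a$ indices. Here $V\le C\rho$ and $B\le Cb\sqrt{a\rho}$. Take $\eta=C_1\sqrt{\rho\log n}$, so that $B\eta=o(\rho)$. For $C_1$ large, all these sums are at most $\eta$ with probability $1-O(n^{-2})$.

On the event of Proposition 1, (13) and Lemma 1 then give $\max_{i\le N}\|y_i-x(ai)\|\le C\sqrt{\rho\log n}$. Since $\ell_N\ge N$ and $x$ is Lipschitz, (14) yields the bound (7) for $t\le t_n$.

For $t>t_n$, the contraction near $x^\star$ gives $\|x(t)-x(t_n)\|\le Ce^{-\nu t_n}$, which is negligible. The reduction in Section 4.1 transfers the bound to the iid model. The almost sure statement follows from the Borel–Cantelli lemma. ∎

### 4.5 Proof of Theorem 2

Let $V_n(t)=\rho^{-1/2}\sum_{i\le t/a}\Delta_i$. By Doob's inequality, $\sup_{t\le t^\ast}\|V_n(t)\|=O_P(1)$. By Freedman's inequality, the increments of $V_n$ over time intervals of length $n^{-c}$ are uniformly $o_P(1)$. So (13) and (14) give $\hat x_a(t)=y_{\lfloor t/a\rfloor}+o_P(\sqrt\rho)$ and

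$$\hat x_a(t)-x(t)=\int_0^t\{v(\hat x_a(s))-v(x(s))\}\,\mathrm ds+\sqrt\rho\,\{V_n(t)+o_P(1)\}, \tag{23}$$

uniformly in $t\le t^\ast$.

Suppose that $\sup_{t\le t^\ast}\|\hat x_a(t)-x(t)\|\to0$ in probability. Then the predictable covariance of $V_n(t)$ converges in probability to $c_\Psi\int_0^tf(x(s))^{-1}\mathrm ds\;I$. The jumps of $V_n$ are at most $Cb\sqrt a\to0$. By the martingale central limit theorem (Ethier and Kurtz, 1986, Theorem 7.1.4),

$$V_n\Rightarrow\int_0^{\,\cdot}\sqrt{c_\Psi/f(x(s))}\;\mathrm dB(s). \tag{24}$$

If $\rho\to0$, then (23) and Gronwall's inequality give $\sup_{t\le t^\ast}\|\hat x_a(t)-x(t)\|=O_P(\sqrt\rho)$, so (24) holds. Since $v$ is $C^1$, the process $U_n=\rho^{-1/2}(\hat x_a-x)$ satisfies
$$U_n(t)=\int_0^tH_{\log f}(x(s))U_n(s)\,\mathrm ds+V_n(t)+o_P(1).$$
The solution of this linear equation depends continuously on its forcing term in the uniform norm. This gives (8).

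If instead $\rho$ is bounded below along a subsequence, uniform convergence in probability and (23) would force $V_n(t^\ast)\to0$ in probability along it. This contradicts (24). ∎

### 4.6 Proof of Corollary 1

(i) If $1/(d+2)\le\theta<1/d$, choose $a$ so that $\rho=(nh^d)^{-1/(20d)}$. Then $a\le\rho$, and Theorem 1 applies in Regime II with a small enough $\epsilon$.

Let $\theta<1/(d+2)$. The function $\Phi$ and the coordinates of $\nabla\Psi$ are polynomials restricted to a ball, so their translates and dilates form pointwise measurable classes of VC type. For such classes, the kernel averages deviate from their means by $O(\sqrt{\log n/(nh^d)})$, uniformly and almost surely (Giné and Guillou, 2002; Arias-Castro et al., 2016, Lemma 9). Hence, near $\Gamma$,
$$\|\hat v-\nabla\log f\|=O\Big(h+\sqrt{\log n/(nh^{d+2})}\Big)\to0,$$
and (9) gives consistency for any $a\to0$.

If $\theta\ge1/d$, the ball $\bar B(x_0,h)$ contains no observation with probability at least $(1-C/n)^n\ge c$. On this event the iteration stays at $x_0\ne x^\star$, whatever the step size.

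(ii) Choose $\rho=n^{-\epsilon}$ with $3\epsilon=1-\theta(d+4/(d+2))$, and apply Theorem 1 in Regime I. ∎
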